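\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OP}{\mathcal{O}_{\P}}
\newcommand{\oP}{o_{\P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bom}{\boldsymbol{\omega}}
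\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Testing Elliptical Models in Any Dimension\\ with Any Radial Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Lopes proposed a kurtosis-based goodness-of-fit test for elliptical models. They proved that it is asymptotically valid for every covariance matrix, provided that the dimension $p$ is proportional to the sample size $n$ and the radial variable is tightly concentrated. Later tests allow larger $p$, but restrict both the scatter matrix and the radial variable. We construct a fourth-moment test that needs none of these conditions. Our main result is a Berry--Esseen bound $C/\sqrt n$, with an absolute constant $C$, that holds for \emph{every dimension, every scatter matrix and every radial distribution}. The statistic has to be changed for such a result to be possible: the original test rejects multivariate $t$ data with probability tending to one. When $p\gtrsim n$, the new test detects the excess kurtosis of independent covariates at the optimal rate $(np)^{-1/2}$. With a tuning that costs only logarithmic factors in the bound, it has twice the asymptotic efficiency of the original test against local independent-component alternatives of large effective rank.
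\end{abstract}

\noindent{\it Keywords: elliptical models, goodness-of-fit, Berry--Esseen bound, heavy tails, Tyler's estimator}

\section{Introduction}

A random vector in $\R^p$ is centered elliptical if it has the law of $\xi\Sigma^{1/2}\bu$. Here $\Sigma$ is a positive semidefinite scatter matrix, $\bu$ is uniform on the unit sphere, and the radial variable $\xi\ge0$ is independent of $\bu$ \citep{CHS}. These models are used mainly because the law of $\xi$ is left free, so that they can describe heavy tails. Given i.i.d.\ observations $\bx_1,\dots,\bx_n$ with law $\P$, the goodness-of-fit problem is to test
\begin{equation}\label{eq:gof}
\mathsf H_0:\P\in\mathscr P\qquad\text{versus}\qquad \mathsf H_1:\P\notin\mathscr P,
\end{equation}
and ideally $\mathscr P$ should contain all centered elliptical laws.

In low dimensions there are many tests for \eqref{eq:gof}, based for instance on fourth moments \citep{Schott}, Tyler's estimator \citep{Solo}, or kernel embeddings \citep{TL}. The first guarantee for $p\asymp n$ is due to \citet{WL}, who compare two estimates of the kurtosis and prove a central limit theorem with no condition on $\Sigma$. Their theorem assumes
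\begin{equation}\label{eq:WLass}
p\asymp n,\qquad \E(\xi^2)=p,\qquad \var(\xi^2)/p\ \text{ converges},\qquad \|\xi^2-p\|_{L^8}=o(p^{3/4}).
\end{equation}
These conditions force $\xi^2/p\to1$ in probability, which excludes every multivariate $t$ law with fixed degrees of freedom. \citet{Wu} compare the marginal kurtoses with one another and reach $\log p=o(n^{1/14})$, with a Gaussian approximation error of order $n^{-1/6}$ up to logarithms. They keep the variance condition in \eqref{eq:WLass}, assume sixteen moments of $\xi$, and require the correlations to be bounded away from $\pm1$. \citet{ZF} test for dependence between radius and direction. Their feasible tests require a well-conditioned $\Sigma$ with a sparse inverse, moment conditions on $\log\xi$ and $1/\xi$, and a bound on the growth of $p$.

This paper removes the conditions on $p$, $\Sigma$ and $\xi$ simultaneously. Theorem~\ref{thm:main} shows that a studentized fourth-moment statistic is within $C/\sqrt n$ of $N(0,1)$ in Kolmogorov distance under every centered elliptical law. Since a guarantee on the level is only useful together with one on the power, we also study the independent-component alternatives used in the experiments of \citet{WL}. Theorems~\ref{thm:local} and~\ref{thm:consistent} give conditions under which the test has twice the local efficiency of theirs, and under which it attains the optimal detection rate.

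The test rests on a constraint that involves fourth moments only. For two covariates $j$ and $l$, put $\mu_a=\E(x_{1j}^{4-a}x_{1l}^{a})$. If $\bx_1$ is centered elliptical with finite fourth moments, then
\begin{equation}\label{eq:identity}
\Theta_{jl}\ :=\ \mu_0^2\mu_4+2\mu_0\mu_1\mu_3+6\mu_1^2\mu_2-9\mu_0\mu_2^2\ =\ 0 .
\end{equation}
Indeed, with $(\alpha,\beta,\gamma)=(\Sigma_{jj},\Sigma_{jl},\Sigma_{ll})$, the vector $(\mu_0,\dots,\mu_4)$ is proportional to its value in the normal case, $(3\alpha^2,3\alpha\beta,\alpha\gamma+2\beta^2,3\beta\gamma,3\gamma^2)$, and substitution gives \eqref{eq:identity}. The polynomial $\Theta_{jl}$ is a coefficient of the classical sextic covariant of a binary quartic \citep{Cayley}, which vanishes when the quartic is a square. Like the identity of Wang and Lopes, \eqref{eq:identity} reflects the fact that all linear combinations of the covariates have the same kurtosis. By contrast, two independent standardized covariates with kurtosis $\kappa$ give $\Theta_{jl}=\kappa(\kappa^2-9)$.

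The main obstacle is that $\xi_i$ may have no moments, so it must be estimated and divided out, although $\Sigma$ cannot be estimated when $p\gg n$. We use the fact that $\xi_i$ multiplies every coordinate, so a subset of the coordinates suffices. Tyler's estimator \citep{Tyler} on a suitable subset recovers the radial factors with relative error of order $n^{-1/2}$, whatever $p$ and $\Sigma$ are. An error of this size could still shift the test statistic by a constant. However, the natural unbiased estimate of \eqref{eq:identity} has the same degree in each observation, and we show that this makes the first-order bias cancel exactly.

Several ingredients come from earlier work. Distances based on Tyler's estimator are standard in fixed dimension \citep{HP}, and its optimal error rate was found by \citet{LR}, improving on \citet{FM}. Incomplete U-statistics were used to test polynomial constraints near singular points by \citet{SDL}, and \citet{LS} combined them with hypercontractivity for normal data. Averaging U-statistics over blocks appears in \citet{ZGB}. The cancellation of the bias is an instance of Neyman orthogonality with sample splitting \citep{DML}.

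\medskip
\noindent\textbf{Notation and conventions.}
For a matrix $A$, we write $\|A\|_q$ for the entrywise $\ell_q$ norm and $\|A\|_{\op}$ for the operator norm. For a random variable $X$, we put $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Products and powers of vectors are entrywise, and $\av{\bx}=\frac1p\sum_jx_j$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $H_2(x)=x^2-1$ and $H_4(x)=x^4-6x^2+3$ are Hermite polynomials. Weak convergence is written $\Rightarrow$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Method}\label{sec:method}

The test depends on two integers, a pilot sample size $m$ and a block size $b$, which throughout satisfy
\begin{equation}\label{eq:tuning}
10\le m\le n/2\qquad\text{and}\qquad 3\le b\le n^{1/4}.
\end{equation}
The pilot sample $\bx_1,\dots,\bx_m$ is used to turn the other observations into normalized vectors $\by_{m+1},\dots,\by_n$, as described in Section~\ref{sec:normalize}.

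For $\bx,\by,\bz\in\R^p$, define
\begin{equation}\label{eq:kernel}
\begin{split}
h_0(\bx,\by,\bz)\ =\ &\av{\bx^4\by^4}\av{\bz^4}+2\av{\bx^4\by^3\bz}\av{\by\bz^3}\\
&+6\av{\bx^2\by^3\bz^3}\av{\bx^2\by\bz}-9\av{\bx^4\by^2\bz^2}\av{\by^2\bz^2},
\end{split}
\end{equation}
and let $h$ be the average of $h_0$ over the six orderings of its arguments. The kernel $h$ is homogeneous of degree four in each argument and takes $\mathcal O(p)$ operations to evaluate. For i.i.d.\ vectors with finite fourth moments,
\begin{equation}\label{eq:unbiased}
\E\,h(\bx_1,\bx_2,\bx_3)\ =\ \frac1{p^2}\sum_{j,l=1}^p\Theta_{jl}.
\end{equation}

Form $N=\lfloor(n-m)/b\rfloor$ consecutive blocks $\mathcal B_1,\dots,\mathcal B_N\subset\{m+1,\dots,n\}$ of size $b$, and put
\[
W_r=\binom b3^{-1}\!\!\sum_{\{i,i',i''\}\subset\mathcal B_r}\!\! h(\by_i,\by_{i'},\by_{i''}),\qquad
T_n=\frac1{\sqrt N}\sum_{r=1}^NW_r,\qquad
\hat\sigma_n^2=\frac1N\sum_{r=1}^N(W_r-\bar W)^2,
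\]
where the first sum is over three-element subsets and $\bar W$ is the mean of $W_1,\dots,W_N$. The test statistic is $Z_n=T_n/\hat\sigma_n$, and the rejection event at nominal level $\alpha$ is
\[
\mathsf R_n(\alpha)\ =\ \big\{|Z_n|>\Phi^{-1}(1-\alpha/2)\big\}.
\]
If $\hat\sigma_n=0\neq T_n$, then $Z_n=\pm\infty$. If every $W_r$ is zero, we use the sign statistic $Z_n=(n-m)^{-1/2}\sum_{i>m}\operatorname{sgn}(x_{i1})$. This convention is needed for certain singular $\Sigma$, such as those of rank one, for which ellipticity just means symmetry.

\subsection{Estimating the scales and the radial variables}\label{sec:normalize}

Let $\hat D$ be the diagonal matrix with entries $\hat D_{jj}=\prod_{i=1}^m|x_{ij}|^{1/m}$. Let $k$ be the smaller of $\lfloor m/10\rfloor$ and the rank of the $m\times p$ pilot data matrix. Let $J$ be the lexicographically first set of $k$ linearly independent columns of that matrix, and write $\bx_{i,J}\in\R^k$ for the corresponding part of $\bx_i$. Tyler's estimator on these coordinates is the positive definite solution $\hat V$, with trace one, of
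\begin{equation}\label{eq:tyler}
\hat V\ =\ \frac km\sum_{i=1}^m\frac{\bx_{i,J}\bx_{i,J}^\top}{\bx_{i,J}^\top\hat V^{-1}\bx_{i,J}} .
\end{equation}
For $i>m$ we set
\[
\by_i\ =\ \hat D^{-1}\bx_i\Big/\big(\bx_{i,J}^\top\hat V^{-1}\bx_{i,J}\big)^{1/2}.
\]
Thus $J$ is used only to estimate the radial factor, and all $p$ coordinates enter the kernel. If one of these steps is undefined, we set $Z_n=\infty$. This has probability zero under the null hypothesis.

\section{Theory}

The null hypothesis is the following.

\begin{assumption}\label{ass}
For $i=1,\dots,n$, we have $\bx_i=\xi_i\Sigma^{1/2}\bu_i$. The matrix $\Sigma\in\R^{p\times p}$ is non-random and positive semidefinite with positive diagonal. The vectors $\bu_1,\dots,\bu_n$ are independent and uniform on the unit sphere, and $\xi_1,\dots,\xi_n$ are arbitrary positive random variables.
\end{assumption}

\noindent\textbf{Remarks.}
No relation between $p$ and $n$ is assumed, and $\Sigma$ may be singular. Positivity of the $\xi_i$ is no restriction for i.i.d.\ elliptical data, since one can discard the zero observations and condition on their number. Under \eqref{eq:WLass}, a zero observation occurs with probability $o(1/n)$. If i.i.d.\ elliptical data have an unknown center, the test can be applied to the differences $\bx_{2i}-\bx_{2i-1}$, which are i.i.d.\ and centered elliptical.

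\medskip
\noindent\textbf{Examples.}
Besides the models of Wang and Lopes, Assumption~\ref{ass} covers the multivariate $t$, Cauchy and elliptical stable laws, and radial laws without even a logarithmic moment. The $\xi_i$ need not be independent or identically distributed. Hence a common stochastic volatility factor is allowed, even one that depends on past observations.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n$ and $p$, all $m$ and $b$ satisfying \eqref{eq:tuning}, and all data satisfying Assumption~\ref{ass},
\[
\sup_{x\in\R}\big|\P(Z_n\le x)-\Phi(x)\big|\ \le\ C\,\frac{b\sqrt n}{m}.
\]
In particular, for $b=3$ and $m=\lfloor n/2\rfloor$,
\[
\sup_{0<\alpha<1}\big|\P(\mathsf R_n(\alpha))-\alpha\big|\ \le\ \frac{C}{\sqrt n}.
\]
\end{theorem}

\noindent\textbf{Remarks.}
The proof has three parts. First, the relative error $\delta$ of the estimated radial factors satisfies $\E(\delta^2)\le C/m$ (Proposition~\ref{prop:radial}). Second, with exact radial factors, $W_r$ would be a polynomial of bounded degree on a product of spheres. Hypercontractivity then bounds its kurtosis by an absolute constant (Lemma~\ref{lem:hyper}). For this reason we never need a formula for its variance, and the enumeration of pair partitions in \citet{WL} is avoided. Third, the bias caused by the estimated radial factors has order $\delta^2$ rather than $\delta$ (Lemma~\ref{lem:bias}). Given the pilot sample, $Z_n$ is Student's statistic for i.i.d.\ variables, and the three facts allow the Berry--Esseen theorem of \citet{BG} to be applied.

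\section{Comparisons of level and power}\label{sec:compare}

The comparisons in this section are theoretical. We report no simulations and have not optimized the constant in Theorem~\ref{thm:main}. The statistic of \citet{WL} is denoted by $Z_n^{\WL}$ and is recalled in Appendix~\ref{app:WL}. Limits are taken as $n\to\infty$, along even $n$ when $Z_n^{\WL}$ is involved.

\subsection{Assessment of level}

The radial conditions in \eqref{eq:WLass} cannot simply be dropped for the original statistic.

\begin{proposition}\label{prop:WL}
Let $p\asymp n$ and $\bx_i=\rho_i\bz_i$, where the $\bz_i$ are i.i.d.\ $N(0,I_p)$. Suppose the $\rho_i>0$ are i.i.d., independent of the $\bz_i$, and have a fixed continuous distribution with $\E(\rho_1^8)<\infty$. Then $|Z_n^{\WL}|\to\infty$ in probability.
\end{proposition}

These data are elliptical, and they include the multivariate $t$ laws with more than eight degrees of freedom. The level of the original test therefore tends to one on them, whereas Theorem~\ref{thm:main} applies.

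\subsection{Assessment of power}

We consider alternatives of the form
\begin{equation}\label{eq:alt}
\bx_i\ =\ \rho_i\,\Sigma^{1/2}\bs_i,
\end{equation}
where the $np$ entries $s_{ij}$ are i.i.d., $\Sigma$ is as in Assumption~\ref{ass}, and the $\rho_i$ are arbitrary positive random variables. The power experiments of Wang and Lopes use this model with $\rho_i=1$. Put $A=\operatorname{diag}(\Sigma)^{-1/2}\Sigma^{1/2}$, so that $R=AA^\top$ is the correlation matrix associated with $\Sigma$.

For local alternatives, let $\{f_\vartheta:0\le\vartheta\le1\}$ be a fixed family of densities with $f_0=\phi$ and with a score $\psi$ at zero, meaning that $\int(\sqrt{f_\vartheta}-\sqrt\phi-\frac\vartheta2\psi\sqrt\phi)^2=o(\vartheta^2)$ as $\vartheta\downarrow0$. The basic example is
\begin{equation}\label{eq:GC}
f_\vartheta=\phi\cdot(1+\vartheta H_4/24),
\end{equation}
which has mean zero, variance one, kurtosis $3+\vartheta$ and score $\psi=H_4/24$.

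\begin{theorem}\label{thm:local}
Suppose that $b\to\infty$, $m/n\to0$, $b\sqrt n/m\to0$ and $\|R\|_2^2=o(p^{3/2})$. Fix $t\ge0$, and let \eqref{eq:alt} hold with $s_{ij}\sim f_{t/\sqrt{np}}$. Then
\[
Z_n-\Delta_n\ \Rightarrow\ N(0,1),\qquad\text{where}\qquad
\Delta_n=\frac{t\,\|A\|_4^4}{\sqrt{24\,p\,\|R\|_4^4}}\int\psi H_4\,\phi .
\]
If in addition $\rho_i=1$, $p\asymp n$ and $\tr(\Sigma^2)=o(p^{-1/2}\tr(\Sigma)^2)$, then $Z_n^{\WL}-\Delta_n/\sqrt2\Rightarrow N(0,1)$.
\end{theorem}

\noindent\textbf{Remarks.}
The ratio of the squared shifts, which is the asymptotic relative efficiency, equals two. If $\Sigma$ is diagonal and $\psi=H_4/24$, then $\Delta_n=t/\sqrt{24}=t(\int\psi^2\phi)^{1/2}$. This is also the shift of the standardized log-likelihood ratio. So the one-sided test based on $Z_n$ has the same limiting power as the Neyman--Pearson test that observes the $\bs_i$ directly. One admissible tuning is $b=\lceil\log n\rceil$ and $m=\lceil n/\log n\rceil$, for which the bound in Theorem~\ref{thm:main} is $C(\log n)^2/\sqrt n$.

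The next result treats stronger signals, including fixed alternatives.

\begin{theorem}\label{thm:consistent}
Suppose that $b\sqrt n/m\to0$ and $p\ge\sqrt n$, and let \eqref{eq:alt} hold with $\Sigma$ diagonal. Let the law of $s_{ij}$, which may depend on $n$, have mean zero, variance one and kurtosis $\kappa_n$. Suppose that its density and its sixteenth moment are bounded by a constant not depending on $n$. If
\[
(\kappa_n-3)^2\,p\,\min\{p,\,m,\,n/b\}\ \to\ \infty,
\]
then $\P(\mathsf R_n(\alpha))\to1$ for each fixed $\alpha\in(0,1)$.
\end{theorem}

\noindent\textbf{Remarks.}
For $b=3$, $m=\lfloor n/2\rfloor$ and $p\gtrsim n$, the condition is $|\kappa_n-3|\sqrt{np}\to\infty$, with no upper bound on $p$. No test can improve on this rate. Under \eqref{eq:GC} with $\rho_i=1$, the $\chi^2$ divergence of the sample from a normal sample is $(1+\vartheta^2/24)^{np}-1$, which tends to zero if $\vartheta\sqrt{np}\to0$.

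Like the original test, ours checks one moment constraint and is not consistent against all alternatives. It depends only on the directions of the observations, so it cannot detect dependence between radius and direction when the directions are those of an elliptical law. The tests of \citet{ZF} target such departures, and the test of \citet{Wu} targets departures in a few coordinates.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\appendix

Appendix~\ref{app:prelim} reduces the null model to a canonical form. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, using a bound on the radial estimates from Appendix~\ref{app:radial}. Appendix~\ref{app:power} proves the results of Section~\ref{sec:compare}. The published results that we use are stated in Appendix~\ref{app:back} as Facts 1--8.

\section{Preliminaries}\label{app:prelim}

\noindent\textbf{Invariance.}
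Suppose each $\bx_i$ is multiplied by its own positive number. Then $k$, $J$ and $\hat V$ do not change, and $\hat D$ is multiplied by a positive scalar. So all $\by_i$ are multiplied by one positive number, as are all $W_r$, and $Z_n$ does not change. The same conclusion holds if each covariate is multiplied by a positive number, because \eqref{eq:tyler} is equivariant under invertible linear maps, up to normalization.

\medskip
\noindent\textbf{Canonical form.}
Under Assumption~\ref{ass}, let $d$ be the rank of $\Sigma$. Write $\Sigma^{1/2}=\Gamma O$, where $\Gamma\in\R^{p\times d}$, and $O\in\R^{d\times p}$ has orthonormal rows. The vectors $\bv_i=\sqrt d\,O\bu_i/\|O\bu_i\|_2$ are independent and uniform on the sphere of radius $\sqrt d$ in $\R^d$. By invariance, we may take $\bx_i=\Gamma\bv_i$.

Let $\tau_1,\dots,\tau_n$ be i.i.d.\ $\chi^2_d/d$ variables, independent of the $\bv_i$. Then $\bz_i=\sqrt{\tau_i}\,\bv_i$ is standard normal in $\R^d$, and $1\le\E(\tau_i^2)\le\E(\tau_i^4)\le105$.

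Almost surely, a set of at most $m$ columns of the pilot matrix is linearly independent exactly when the corresponding rows of $\Gamma$ are. Hence, almost surely, $k=\min\{\lfloor m/10\rfloor,d\}$, the set $J$ is non-random, and the submatrix $\Gamma_J\in\R^{k\times d}$ has rank $k$. Also, almost surely all $x_{ij}$ are non-zero and any $k$ of the vectors $\bx_{i,J}$ are linearly independent. By Fact~4, the $\by_i$ are well defined. Put
\[
B=\frac{\Gamma_J^\top\hat V^{-1}\Gamma_J}{\tr(\Gamma_J^\top\hat V^{-1}\Gamma_J)},\qquad
E=B-\frac{I_d}{d},\qquad \delta=\|E\|_2,
\]
and, for $i>m$,
\[
e_i=\bv_i^\top E\bv_i,\qquad Q_i=\bv_i^\top B\bv_i=1+e_i .
\]
Then $\by_i=M\bv_i/\sqrt{Q_i}$, where $M$ is a positive multiple of $\hat D^{-1}\Gamma$. The multiple depends only on the pilot sample and does not affect $Z_n$.

\medskip
\noindent\textbf{Block averages.}
For a three-element set $I=\{i,i',i''\}\subset\{m+1,\dots,n\}$, define
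\[
G_I=h(M\bv_i,M\bv_{i'},M\bv_{i''}),\qquad \Pi_I=(Q_iQ_{i'}Q_{i''})^{-2},\qquad \Upsilon_I=(\tau_i\tau_{i'}\tau_{i''})^2 .
\]
For a family $(F_I)$, let $\U_r[F]=\binom b3^{-1}\sum_{I\subset\mathcal B_r}F_I$. We omit $I$ when only the distribution matters. By the homogeneity of $h$,
\begin{equation}\label{eq:rep}
W_r=\U_r[G\Pi]\qquad\text{and}\qquad G_I\Upsilon_I=h(M\bz_i,M\bz_{i'},M\bz_{i''}).
\end{equation}
The symbols $\P_0$, $\E_0$, $\var_0$ and $\|\cdot\|_{L_0^q}$ refer to the conditional distribution given the pilot sample. Under $\P_0$, the variables $W_1,\dots,W_N$ are i.i.d.

\section{Normal approximation of $Z_n$}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c_0\le1/384$ be a small absolute constant, chosen below. Proposition~\ref{prop:radial} and Markov's inequality give
\begin{equation}\label{eq:bad}
\P(b^{3/2}\delta>c_0)\le Cb^3/m .
\end{equation}
We claim that, on the event $b^{3/2}\delta\le c_0$,
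\begin{equation}\label{eq:cond}
\sup_x|\P_0(Z_n\le x)-\Phi(x)|\ \le\ C\big(N^{-1/2}+\sqrt N\,b^{3/2}\delta^2\big).
\end{equation}

First suppose $\|G\|_{L_0^2}=0$. Then all $W_r$ vanish almost surely, so $Z_n$ is a normalized sum of $n-m\ge N$ independent symmetric signs. The classical Berry--Esseen theorem gives \eqref{eq:cond}. This case does not occur if $p\ge2$ and $\Sigma$ is invertible, because $M$ is then invertible and $h$ is a non-zero polynomial by \eqref{eq:unbiased}.

Now suppose $\|G\|_{L_0^2}>0$, and put $s=\|\U_1[G]\|_{L_0^2}$. Since $\E_0G=0$ by Lemma~\ref{lem:hyper}, Fact~1 gives $\|G\|_{L_0^2}\le b^{3/2}s$. By H\"older's inequality and Lemmas~\ref{lem:hyper} and~\ref{lem:weights},
\[
\big\|W_1-\U_1[G]\big\|_{L_0^4}\ \le\ \|G\|_{L_0^8}\|\Pi-1\|_{L_0^8}\ \le\ Cb^{3/2}\delta\,s\ \le\ s/2,
\]
where the last step fixes $c_0$. Let $\theta=\E_0W_1$ and $\sigma^2=\var_0(W_1)$. The last display and Lemmas~\ref{lem:hyper} and~\ref{lem:bias} imply
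\begin{equation}\label{eq:three}
\sigma\ge s/2,\qquad \|W_1-\theta\|_{L_0^4}\le C\sigma,\qquad |\theta|\le Cb^{3/2}\delta^2\sigma .
\end{equation}
Chebyshev's inequality, applied to $\frac1N\sum_r(W_r-\theta)^2$ and to $\bar W-\theta$, gives $\P_0(\hat\sigma_n<\sigma/2)\le C/N$. Outside this event,
\[
Z_n=\frac{\sqrt N(\bar W-\theta)}{\hat\sigma_n}+\frac{\sqrt N\theta}{\hat\sigma_n}
\qquad\text{and}\qquad
\bigg|\frac{\sqrt N\theta}{\hat\sigma_n}\bigg|\le C\sqrt N\,b^{3/2}\delta^2 .
\]
By Fact~3 and \eqref{eq:three}, the first term is within $C/\sqrt N$ of $N(0,1)$ in Kolmogorov distance. Since $\Phi$ is Lipschitz, \eqref{eq:cond} follows.

Finally, take expectations in \eqref{eq:cond}. Using \eqref{eq:bad}, Proposition~\ref{prop:radial} and $n/(4b)\le N\le n/b$, we get
\[
\sup_x|\P(Z_n\le x)-\Phi(x)|\ \le\ C\bigg(\sqrt{\frac bn}+\frac{b\sqrt n}{m}+\frac{b^3}{m}\bigg).
\]
By \eqref{eq:tuning}, the middle term is the largest.
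\end{proof}

\subsection{The main term}

\begin{lemma}\label{lem:hyper}
We have $\E_0G=0$, $\|G\|_{L_0^8}\le C\|G\|_{L_0^2}$ and $\|\U_1[G]\|_{L_0^8}\le C\|\U_1[G]\|_{L_0^2}$.
\end{lemma}

\begin{proof}
The vectors $M\bz_i$, $i>m$, are conditionally i.i.d.\ and centered normal. So $\E_0(G\Upsilon)=0$ by \eqref{eq:identity}, \eqref{eq:unbiased} and \eqref{eq:rep}. As $\Upsilon$ is independent of $G$, this gives $\E_0G=0$.

By \eqref{eq:rep}, $\U_1[G\Upsilon]$ is a polynomial of degree at most 12 in normal variables. Its conditional expectation given the $\bv_i$ is $\E(\Upsilon)\,\U_1[G]$, and $\E(\Upsilon)\ge1$. Jensen's inequality and Fact~2 give
\[
\|\U_1[G]\|_{L_0^8}\ \le\ \|\U_1[G\Upsilon]\|_{L_0^8}\ \le\ 7^6\,\|\U_1[G\Upsilon]\|_{L_0^2}.
\]
We have $\E_0(G_IG_{I'})\ge0$ by Fact~1, and $\E(\Upsilon_I\Upsilon_{I'})\le\E(\Upsilon^2)\le105^3$. Therefore
\[
\E_0\big(\U_1[G\Upsilon]^2\big)=\binom b3^{-2}\sum_{I,I'\subset\mathcal B_1}\E_0(G_IG_{I'})\,\E(\Upsilon_I\Upsilon_{I'})\ \le\ 105^3\,\E_0\big(\U_1[G]^2\big).
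\]
This proves the bound for $\U_1[G]$. The bound for $G$ is the case of a block of size three.
\end{proof}

\subsection{The effect of the estimated radial variables}

\begin{lemma}\label{lem:bias}
If $\delta\le1/384$, then $|\E_0(G\Pi)|\le C\delta^2\|G\|_{L_0^2}$.
\end{lemma}

\begin{proof}
For small $|t|$, tilting $N(0,I_d)$ by $\exp(t\,\bz^\top E\bz)$ gives $N(0,(I_d-2tE)^{-1})$. The kernel $h$ has mean zero under every centered normal law, so by \eqref{eq:rep},
\[
\E_0\Big(G_I\Upsilon_I\exp\Big(t\sum_{i\in I}\bz_i^\top E\bz_i\Big)\Big)=0
\]
for all $t$ near zero. Differentiating at $t=0$ and using $\bz_i^\top E\bz_i=\tau_ie_i$, we obtain
\[
0=\sum_{i\in I}\E(\Upsilon_I\tau_i)\,\E_0(G_Ie_i)=\E(\tau_1^3)\,\big(\E(\tau_1^2)\big)^2\,\E_0\Big(G_I\sum_{i\in I}e_i\Big).
\]
The factor $\E(\Upsilon_I\tau_i)$ is the same for the three indices because $h$ has the same degree in each argument. Combining this with $\E_0G=0$ gives
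\[
\E_0(G_I\Pi_I)=\E_0\Big(G_I\Big(\Pi_I-1+2\sum_{i\in I}e_i\Big)\Big).
\]
The result follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:weights}.
\end{proof}

\begin{lemma}\label{lem:weights}
If $\delta\le1/384$, then $\|\Pi_I-1\|_{L_0^8}\le C\delta$ and $\|\Pi_I-1+2\sum_{i\in I}e_i\|_{L_0^2}\le C\delta^2$.
\end{lemma}

\begin{proof}
Since $\tr(E)=0$, we have $\E_0((\bz_i^\top E\bz_i)^2)=2\delta^2$. Also $e_i=\E_0(\bz_i^\top E\bz_i\mid\bv_i)$. So Jensen's inequality and Fact~2 give $\|e_i\|_{L_0^{16}}\le C\delta$.

Next we show that $\E_0(Q_i^{-32})\le C$. If $d\delta\le1/2$, then $|e_i|\le d\delta\le1/2$ and this is clear. Otherwise $\|B\|_{\op}\le\delta+1/d\le3\delta\le1/128$. The eigenvalues $\lambda_a$ of $B$ then lie in $[0,1/128]$ and sum to one. By concavity, $\log(1+2t\lambda_a)\ge128\lambda_a\log(1+t/64)$ for $t\ge0$. Since $Q_i=\E_0(\bz_i^\top B\bz_i\mid\bv_i)$, Jensen's inequality gives
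\begin{align*}
\E_0(Q_i^{-32})\le\E_0\big((\bz_i^\top B\bz_i)^{-32}\big)
&=\frac1{31!}\int_0^\infty t^{31}\prod_a(1+2t\lambda_a)^{-1/2}\,dt\\
&\le\frac1{31!}\int_0^\infty t^{31}(1+t/64)^{-64}\,dt\ \le\ C .
\end{align*}

Now use the identities
\[
Q_i^{-2}-1=-e_i(Q_i^{-1}+Q_i^{-2}),\qquad Q_i^{-2}-1+2e_i=e_i^2(2Q_i^{-1}+Q_i^{-2}).
\]
By H\"older's inequality, $\|Q_i^{-2}-1\|_{L_0^8}\le C\delta$ and $\|Q_i^{-2}-1+2e_i\|_{L_0^2}\le C\delta^2$. Both claims follow by expanding $\Pi_I=\prod_{i\in I}(1+(Q_i^{-2}-1))$, whose factors are conditionally independent.
\end{proof}

\section{Accuracy of the radial estimates}\label{app:radial}

\begin{proposition}\label{prop:radial}
If Assumption~\ref{ass} holds, then $\E(\delta^2)\le C/m$.
\end{proposition}

The rate for Tyler's estimator behind this bound is that of \citet{LR}. We give a direct proof, because we need the whole range $k\le m/10$ and also, for Theorem~\ref{thm:consistent}, a version for non-elliptical data. Call $\ba_1,\dots,\ba_m\in\R^k$ \emph{$c$-spread} if, for every unit vector $\bw$, at least $2m/3$ indices satisfy $|\bw^\top\ba_i|\ge c$. Write
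\[
S=\frac1m\sum_{i=1}^m\ba_i\ba_i^\top\qquad\text{and}\qquad\epsilon=\|S-I_k\|_{\op}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:radial}]
Write $\Gamma_J=PO'$, where $P\in\R^{k\times k}$ is invertible and $O'\in\R^{k\times d}$ has orthonormal rows. The vectors $\ba_i=\sqrt k\,O'\bv_i/\|O'\bv_i\|_2$ are independent and uniform on the sphere of radius $\sqrt k$. The matrix $V=P^{-1}\hat VP^{-\top}$ solves Tyler's equation for $\ba_1,\dots,\ba_m$. With $B_0=V^{-1}/\tr(V^{-1})$, we have $B=O'^\top B_0O'$, and so
\[
\delta^2=\tr(B^2)-\frac1d=\Big\|B_0-\frac{I_k}k\Big\|_2^2+\frac1k-\frac1d .
\]
Either $k=d$ or $k=\lfloor m/10\rfloor$, so $1/k-1/d\le20/m$.

Let $\bw$ be a unit vector, and let $\tau\sim\chi_k^2/k$ be independent of $\ba_1$. Then $\sqrt\tau\,\bw^\top\ba_1$ is standard normal and $\P(\tau\le2)\ge1/2$. Hence
\[
\P(|\bw^\top\ba_1|\le t)\le2\,\P\big(|\sqrt\tau\,\bw^\top\ba_1|\le\sqrt2\,t\big)\le3t .
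\]
Fact~5 gives $\E(\epsilon^2)\le Ck/m$ and $\P(\|S\|_{\op}>C)\le2e^{-m}$. By Lemma~\ref{lem:spread}, there is an absolute $c\in(0,1)$ such that the $\ba_i$ are $c$-spread with probability at least $1-3e^{-m}$. Since $\|B_0-I_k/k\|_2\le1$ always holds, Lemma~\ref{lem:tyler}(ii) gives
\[
\E\|B_0-I_k/k\|_2^2\ \le\ C\,\E(\epsilon^2)/k+3e^{-m}\ \le\ C/m .\qedhere
\]
\end{proof}

The second part of the next lemma uses an overlap argument like Dobrushin's contraction bound for Markov kernels.

\begin{lemma}\label{lem:tyler}
Let $\ba_1,\dots,\ba_m$ be non-zero and $c$-spread, with $0<c\le1$. Let $V$ be a positive definite solution of $V=\frac km\sum_i\ba_i\ba_i^\top/(\ba_i^\top V^{-1}\ba_i)$, and put $B_0=V^{-1}/\tr(V^{-1})$.
\begin{enumerate}
\item[\textup{(i)}] We have $\|B_0\|_2^2\le\|B_0\|_{\op}\le9\|S\|_{\op}/(4c^2k)$.
\item[\textup{(ii)}] If also $\|\ba_i\|_2^2=k$ for all $i$, then $\|B_0-I_k/k\|_2^2\le C\epsilon^2/(c^6k)$.
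\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inequality holds because $\tr(B_0)=1$. The matrix $B_0^{-1}$ is a multiple of $V$, so it solves the same equation. For a unit vector $\bw$, the Cauchy--Schwarz inequality gives
\[
\Big(\frac{2c}3\Big)^2\le\Big(\frac1m\sum_i|\bw^\top\ba_i|\Big)^2
\le\Big(\frac1m\sum_i\frac{(\bw^\top\ba_i)^2}{\ba_i^\top B_0\ba_i}\Big)\tr(B_0S)
\le\frac{\bw^\top B_0^{-1}\bw}{k}\,\|S\|_{\op}.
\]
Taking $\bw$ to be a leading eigenvector of $B_0$ proves (i).

(ii) Let $\lambda_+$ and $\lambda_-$ be the largest and smallest eigenvalues of $V$, with unit eigenvectors $\bw_+$ and $\bw_-$. The weights $\pi_i=k/(\ba_i^\top V^{-1}\ba_i)$ lie in $[\lambda_-,\lambda_+]$, and $V=\frac1m\sum_i\pi_i\ba_i\ba_i^\top$. Therefore
\begin{align*}
\frac1m\sum_i(\lambda_+-\pi_i)(\bw_+^\top\ba_i)^2&=\lambda_+(\bw_+^\top S\bw_+-1)\le\epsilon\lambda_+,\\
\frac1m\sum_i(\pi_i-\lambda_-)(\bw_-^\top\ba_i)^2&=\lambda_-(1-\bw_-^\top S\bw_-)\le\epsilon\lambda_- .
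\end{align*}
All summands are non-negative, and at least $m/3$ indices satisfy both $|\bw_+^\top\ba_i|\ge c$ and $|\bw_-^\top\ba_i|\ge c$. Adding the two lines gives
\[
\lambda_+-\lambda_-\le x(\lambda_++\lambda_-),\qquad\text{where } x=3\epsilon/c^2 .
\]
If $x\le1/2$, then $\lambda_+/\lambda_-\le1+4x$. The eigenvalues of $kB_0$ have average one, so they all lie within $4x$ of one, and $\|B_0-I_k/k\|_2^2\le16x^2/k$. If $x>1/2$, then $\epsilon>c^2/6$, so $\|S\|_{\op}\le1+\epsilon\le42\epsilon^2/c^4$. In this case the claim follows from (i), since $\|B_0-I_k/k\|_2^2\le\|B_0\|_2^2$.
\end{proof}

The last lemma of this section is a standard small-ball estimate.

\begin{lemma}\label{lem:spread}
For each $L\ge1$ there is $c\in(0,1)$ with the following property. Let $k\le m/10$, and let $\ba_1,\dots,\ba_m\in\R^k$ be i.i.d.\ with $\P(|\bw^\top\ba_1|\le t)\le Lt$ for all unit $\bw$ and all $t>0$. Then the $\ba_i$ are $c$-spread with probability at least $1-e^{-m}-\P(\|S\|_{\op}>L)$.
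\end{lemma}

\begin{proof}
Let $c\le1/(2L)$ and $\eta=c/\sqrt{12L}$. Take an $\eta$-net of the unit sphere with at most $(3/\eta)^k$ points. By a union bound, the probability that some net point $\bw_0$ has $|\bw_0^\top\ba_i|\le2c$ for at least $m/4$ indices is at most
\[
\Big((3\sqrt{12L}/c)^{1/10}\cdot2\cdot(2Lc)^{1/4}\Big)^m .
\]
This is at most $e^{-m}$ if $c$ is small enough in terms of $L$. Suppose that no such net point exists and that $\|S\|_{\op}\le L$. For a unit vector $\bw$, choose a net point $\bw_0$ within distance $\eta$. At most $m\eta^2L/c^2=m/12$ indices have $|(\bw-\bw_0)^\top\ba_i|>c$. So at most $m/4+m/12=m/3$ indices have $|\bw^\top\ba_i|<c$.
\end{proof}

\section{Proofs of the comparisons}\label{app:power}

\subsection{Preparation for Theorems~\ref{thm:local} and~\ref{thm:consistent}}\label{app:prep}

By invariance, in analyzing $Z_n$ under \eqref{eq:alt} we may take $\bx_i=A\bs_i$. We will do so only when the $s_{ij}$ are normal or $A=I_p$. In both cases all $x_{ij}$ have the same law, with variance one and a uniformly bounded density. Define $\bom\in\R^p$ by
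\[
\omega_j=\exp(\E\log|x_{11}|)/\hat D_{jj}.
\]
Replacing $\hat D^{-1}\bx_i$ by $\bom\bx_i$ in the definition of $\by_i$ does not change $Z_n$.

The moments $\E|x_{11}|^{\pm1/2}$ are uniformly bounded. So $Y=\log|x_{11}|-\E\log|x_{11}|$ has $\E(e^{|Y|/2})=\mathcal O(1)$, and $\E(e^{uY})=1+\mathcal O(u^2)$ for $|u|\le1/4$. Since $m\to\infty$, we get $\E(\omega_j^q)=(\E e^{-qY/m})^m\to1$ for each fixed $q$. Expanding even powers of $\omega_j-1$ gives
\begin{equation}\label{eq:omega}
\max_j\|\omega_j-1\|_{L^q}\to0\qquad\text{for each fixed } q\ge1 .
\end{equation}

For $I=\{i,i',i''\}$, write $x_{I,j}=(x_{ij},x_{i'j},x_{i''j})$. Each average in \eqref{eq:kernel} corresponds to a monomial $f$ in three variables, of degree $q\in\{4,8\}$. Evaluated at $(\bom\bx_i,\bom\bx_{i'},\bom\bx_{i''})$, that average equals
\begin{equation}\label{eq:Xf}
\av{\bom^q}\bar f+X_f,\qquad\text{where}\quad\bar f=\E f(x_{I,1}),\quad X_f=\frac1p\sum_j\omega_j^q\big(f(x_{I,j})-\bar f\big).
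\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}}

Define
\[
\eta_i=\frac{1}{\sqrt{24\|R\|_4^4}}\sum_{j=1}^pH_4\big((A\bs_i)_j\big).
\]
We first take $t=0$, so that the $s_{ij}$ are standard normal. By Fact~2, the $\eta_i$ have mean zero, variance one and bounded fourth moments. We will show that
\begin{equation}\label{eq:linear}
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\eta_i+\oP(1).
\end{equation}
In the notation of Appendix~\ref{app:prelim}, we may write $\bx_i=A\bs_i=\sqrt{\tau_i}\,\Gamma\bv_i$ with $\Gamma\Gamma^\top=R$, and take $M=\operatorname{diag}(\bom)\Gamma$. Then $G_I\Upsilon_I=h(\bom\bx_i,\bom\bx_{i'},\bom\bx_{i''})$. Put $\gamma^2=\|R\|_4^4/p^2\ge1/p$. The assumption on $R$ gives
\begin{equation}\label{eq:rank}
1/d\le\|R\|_2^2/p^2=o(p^{-1/2})=o(\gamma).
\end{equation}
In particular, $d\to\infty$ and $p\to\infty$.

\medskip
\noindent\emph{Expansion of the kernel.}
For the four products in \eqref{eq:kernel}, the pairs of means $\bar f$ are $(9,3)$, $(0,0)$, $(0,0)$ and $(3,1)$. Insert \eqref{eq:Xf} and expand. The constant terms cancel. The terms that are linear in the $X_f$ add up to
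\[
\frac1p\sum_j\Big(\av{\bom^4}\,\omega_j^8F_1(x_{I,j})+\av{\bom^8}\,\omega_j^4F_2(x_{I,j})\Big),
\]
where $F_1$ and $F_2$ are the symmetrizations of $3x^4y^4-9x^4y^2z^2$ and $9z^4-27y^2z^2$. Substituting $x^2=H_2(x)+1$ and $x^4=H_4(x)+6H_2(x)+3$ shows that, for $a=1,2$,
\[
F_a(x,y,z)=3\big(H_4(x)+H_4(y)+H_4(z)\big)+F_a^*(x,y,z).
\]
Here $F_a^*$ is a linear combination of products of $H_2$ and $H_4$ in two or three distinct variables. In particular, $F_a$ and $F_a^*$ have Hermite rank at least four. We obtain
\[
G_I\Upsilon_I=K_I+K_I'+K_I''+K_I''',
\]
where
\begin{gather*}
K_I=\frac6p\sum_j\sum_{i\in I}H_4(x_{ij}),\qquad K_I'=\frac1p\sum_j(F_1^*+F_2^*)(x_{I,j}),\\
K_I''=\frac1p\sum_j\Big(\big(\av{\bom^4}\omega_j^8-1\big)F_1(x_{I,j})+\big(\av{\bom^8}\omega_j^4-1\big)F_2(x_{I,j})\Big),
\end{gather*}
and $K_I'''$ is a fixed linear combination of products $X_fX_{f'}$.

\medskip
\noindent\emph{Negligible terms.}
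By Fact~2, $\|K\|_{L_0^2}+\|K'\|_{L_0^2}\le C\gamma$. Fact~2 and \eqref{eq:omega} give $\E((K'')^2)=o(\gamma^2)$, so $\|K''\|_{L_0^2}=\oP(\gamma)$. Each $f-\bar f$ is centered and even, so it has Hermite rank at least two, and $\E(X_f^2)=\mathcal O(\|R\|_2^2/p^2)$. Conditional hypercontractivity and \eqref{eq:rank} then give
\[
\|X_fX_{f'}\|_{L_0^2}\le C\|X_f\|_{L_0^2}\|X_{f'}\|_{L_0^2}=\oP(\gamma),
\]
so $\|K'''\|_{L_0^2}=\oP(\gamma)$. It follows that $\|G\|_{L_0^2}\le\|G\Upsilon\|_{L_0^2}=\OP(\gamma)$.

By Proposition~\ref{prop:radial}, $\delta^2=\OP(1/m)$, so Lemmas~\ref{lem:bias} and~\ref{lem:weights} apply with probability tending to one. Also $\|\Upsilon-1\|_{L^4}\to0$, because $d\to\infty$. Together with Lemma~\ref{lem:hyper}, this gives
\[
\|G(\Pi-\Upsilon)\|_{L_0^2}\le\|G\|_{L_0^4}\|\Pi-\Upsilon\|_{L_0^4}=\oP(\gamma)\qquad\text{and}\qquad\E_0W_1=\OP(\gamma/m).
\]
The variables $K_I'$ and $K_{I'}'$ are uncorrelated unless $|I\cap I'|\ge2$. Hence $\var_0(\U_1[K'])\le C\gamma^2/b^2=o(\gamma^2/b)$. Applying Fact~1 to the other terms in
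\[
W_r-\U_r[K]=\U_r\big[K'+K''+K'''+G(\Pi-\Upsilon)\big]
\]
shows that this difference has conditional variance $\oP(\gamma^2/b)$. Its conditional mean is $\E_0W_1$.

\medskip
\noindent\emph{The main term.}
We have $\U_r[K]=18\sqrt{24}\,\gamma\,b^{-1}\sum_{i\in\mathcal B_r}\eta_i$. Therefore
\[
\frac{\sqrt b}{18\sqrt{24}\,\gamma}\,W_r=\frac1{\sqrt b}\sum_{i\in\mathcal B_r}\eta_i+\varepsilon_r ,
\]
where the $\varepsilon_r$ are conditionally i.i.d., with $\var_0(\varepsilon_1)=\oP(1)$ and $\E_0\varepsilon_1=\OP(\sqrt b/m)=\oP(N^{-1/2})$. So $N^{-1/2}\sum_r\varepsilon_r$ and $N^{-1}\sum_r\varepsilon_r^2$ are both $\oP(1)$. The variables $b^{-1/2}\sum_{i\in\mathcal B_r}\eta_i$ have unit variance and bounded fourth moments, so their sample variance tends to one in probability. Thus $Z_n=(Nb)^{-1/2}\sum_r\sum_{i\in\mathcal B_r}\eta_i+\oP(1)$. Since $Nb/n\to1$, this proves \eqref{eq:linear}.

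\medskip
\noindent\emph{Passing to the alternative.}
Put $\zeta_i=p^{-1/2}\sum_l\psi(s_{il})$ and $\mathcal I=\int\psi^2\phi$. Apply Fact~7 to the $np$ entries $s_{il}$. Under normality, the log-likelihood ratio of the alternative is
\[
\frac t{\sqrt n}\sum_{i=1}^n\zeta_i-\frac{t^2\mathcal I}2+\oP(1).
\]
The rows of $A$ are unit vectors, so Fact~2 gives $\E(H_4((A\bs_i)_j)\mid s_{il})=A_{jl}^4H_4(s_{il})$. Hence $t\cov(\eta_i,\zeta_i)=\Delta_n$, and $|\Delta_n|\le t\sqrt{\mathcal I}$.

The variables $\eta_1^2$ are uniformly integrable as $n$ varies. So are the $\zeta_1^2$, because $\zeta_1\Rightarrow N(0,\mathcal I)$ and $\E(\zeta_1^2)=\mathcal I$. Along any subsequence on which $\Delta_n$ converges, the Lindeberg theorem shows that $n^{-1/2}\sum_i(\eta_i,\zeta_i)$ is asymptotically normal. By \eqref{eq:linear} and Le Cam's third lemma (Fact~7), $Z_n-\Delta_n\Rightarrow N(0,1)$ under the alternative along that subsequence. As $\Delta_n$ is bounded, this holds along the whole sequence.

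For $Z_n^{\WL}$, repeat the argument with Fact~8 in place of \eqref{eq:linear}. The covariance between $(n/2)^{-1/2}\sum_{i\le n/2}\eta_i$ and $tn^{-1/2}\sum_{i\le n}\zeta_i$ is $\Delta_n/\sqrt2$.\qed

\subsection{Proof of Theorem~\ref{thm:consistent}}

Here we may take $\bx_i=\bs_i$. Almost surely $k=\min\{p,\lfloor m/10\rfloor\}$, $J=\{1,\dots,k\}$ and the $\by_i$ are well defined. For large $n$ we have $k\ge\sqrt n$. For this proof, redefine
\[
B=\hat V^{-1}/\tr(\hat V^{-1}),\qquad Q_i=\bx_{i,J}^\top B\bx_{i,J},\qquad G_I=h(\bom\bx_i,\bom\bx_{i'},\bom\bx_{i''}).
\]
Then, up to a common positive factor, $W_r=\U_r[G\Pi]$ with $\Pi_I=\prod_{i\in I}Q_i^{-2}$.

Apply Lemmas~\ref{lem:spread} and~\ref{lem:tyler}(i) to $\ba_i=\bx_{i,J}$, $i\le m$. Fact~6(a) gives the small-ball condition, and Fact~6(b) gives $\|S\|_{\op}=\OP(1)$. Hence $\|B\|_2^2=\OP(1/k)$, and Fact~6(c) gives $\|Q_i-1\|_{L_0^8}=\OP(k^{-1/2})$. In particular,
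\[
\P_0\Big(\min_{i>m}Q_i<1/2\Big)=\OP(n/k^4)=\oP(1).
\]
We may therefore replace each $Q_i$ by $\max\{Q_i,1/2\}$. After this change, $\Pi\le64$ and $\|\Pi-1\|_{L_0^2}=\OP(k^{-1/2})$.

By \eqref{eq:unbiased}, \eqref{eq:omega} and the fact that $\Theta_{jj}=0$ for every law,
\[
\theta:=\E_0G=\kappa_n(\kappa_n^2-9)\,\frac1{p^2}\sum_{j\ne l}\omega_j^8\omega_l^4=\kappa_n(\kappa_n^2-9)(1+\oP(1)).
\]
Since $\kappa_n\ge1$, the assumption of the theorem implies that $\theta^2pk\to\infty$ and $\theta^2pN\to\infty$ in probability.

The summands of each $X_f$ in \eqref{eq:Xf} are conditionally independent and centered. Also $\E(f(x_{I,j})^4)$ is bounded, because $f$ has degree at most four in each variable. So $\|X_f\|_{L_0^4}=\OP(p^{-1/2})$, and therefore $\|G-\theta\|_{L_0^2}=\OP(p^{-1/2})$. Put $\varsigma=p^{-1/2}+|\theta|k^{-1/2}$. Then
\begin{align*}
|\E_0W_1-\theta|&\le\|G\|_{L_0^2}\|\Pi-1\|_{L_0^2}=\OP\big((|\theta|+p^{-1/2})k^{-1/2}\big)=\oP(|\theta|),\\
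\|W_1-\theta\|_{L_0^2}&\le64\|G-\theta\|_{L_0^2}+|\theta|\,\|\Pi-1\|_{L_0^2}=\OP(\varsigma).
\end{align*}
Moreover $\varsigma=\oP(\sqrt N|\theta|)$. It follows that $T_n=\sqrt N\theta(1+\oP(1))$ and $\hat\sigma_n^2\le\frac1N\sum_r(W_r-\theta)^2=\OP(\varsigma^2)$. Hence $|Z_n|\to\infty$ in probability.\qed

\subsection{Proof of Proposition~\ref{prop:WL}}\label{app:WL}

We recall what is needed from Section~2 of \citet{WL}. Their statistic is $Z_n^{\WL}=T^{\WL}/\hat\sigma^{\WL}$, where
\[
T^{\WL}=\sqrt{\frac{np}2}\Big(\frac{\tilde\kappa-\check\kappa}3+\frac4n\Big),\qquad
\check\kappa=\frac{3(\check\varsigma^2+\check\nu_1^2)}{\check\nu_1^2+2(\check\nu_2-\frac2n\check\nu_1^2)} .
\]
Here $\tilde\kappa$ is the average marginal sample kurtosis of the first half of the data. From the second half, $\check\varsigma^2$ is the sample variance of the $\|\bx_i\|_2^2$, and $\check\nu_q=\tr(\check\Sigma^q)$ with $\check\Sigma=\frac2n\sum_{i>n/2}\bx_i\bx_i^\top$. Let $\hat\Sigma=\frac1n\sum_i\bx_i\bx_i^\top$ have correlation matrix $\hat R$, and put $\hat\nu_q=\tr(\hat\Sigma^q)$. Then
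\[
(\hat\sigma^{\WL})^2=\frac8{3p}\Big((1-\hat\beta)\|\hat R\|_4^4+3\hat t\,\|\hat R\|_2^2\Big)
+\frac{8p\big(2\hat\nu_4+(\hat\nu_2-\hat\nu_1^2/n)^2\big)}{\big(\hat\nu_1^2+2(\hat\nu_2-\hat\nu_1^2/n)\big)^2}.
\]
In this formula $|\hat t|\le p^{-3/4}\log p$, and $1-\hat\beta$ equals $\frac1n\sum_i\|\bx_i\|_2^8$ divided by a quantity of the form $\hat\nu_1^4(1+\mathcal O(\hat\nu_2/\hat\nu_1^2+1/n))$.

By scale invariance, assume $\E(\rho_1^2)=1$. Then $\hat\nu_1/p\to1$ in probability, and
\[
\E(\hat\nu_2)\le p+\E\|\bx_1\|_2^4/n=\mathcal O(p).
\]
The same statements hold for $\check\nu_1$ and $\check\nu_2$. The lower-tail bound for sums of non-negative variables gives $\P(\hat\Sigma_{jj}\le1/2)\le\exp(-n/(8\E x_{11}^4))$. Hence $p\le\|\hat R\|_4^4\le\|\hat R\|_2^2=\OP(p)$. Also $1-\hat\beta\to\E(\rho_1^8)$ in probability, and $\hat\nu_4\le\hat\nu_2^2$. So $(\hat\sigma^{\WL})^2$ is positive with probability tending to one, and it is $\OP(1)$.

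Next put $a_i=\|\bx_i\|_2^2/p$, and let bars denote averages over the second half. The bounds above give $\check\kappa/3=\overline{a^2}/\bar a^2+\OP(1/n)$. Since $(a_i,a_i^2)\to(\rho_i^2,\rho_i^4)$ in $L^2$, the central limit theorem and the delta method give
\[
Y_n:=\sqrt{n/2}\,\big(\check\kappa/3-\E(a_1^2)\big)\ \Rightarrow\ N\big(0,\var(\rho_1^4-2\E(\rho_1^4)\rho_1^2)\big).
\]
The limiting variance is positive because $\rho_1$ has a continuous distribution. Now $T^{\WL}=\sqrt p\,(Y_n'-Y_n)$, where $Y_n'$ depends only on the first half and is independent of $Y_n$. For each fixed $L$,
\[
\P(|T^{\WL}|\le L)\le\sup_x\P\big(|Y_n-x|\le L/\sqrt p\big)\to0 .
\]
Together with $\hat\sigma^{\WL}=\OP(1)$, this proves the proposition.\qed

\section{Background results}\label{app:back}

\noindent\textbf{Fact 1} \citep{Hoef}. Let $F_I$ be a square-integrable symmetric function of the three members of an i.i.d.\ sample indexed by $I$. Then $\cov(F_I,F_{I'})\ge0$, and
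\[
\binom b3^{-1}\var(F)\ \le\ \var(\U_1[F])\ \le\ \frac3b\var(F).
\]

\noindent\textbf{Fact 2} \citep[Chapters 3--5]{Janson}. A polynomial $X$ of degree at most $r$ in jointly normal variables satisfies $\|X\|_{L^q}\le(q-1)^{r/2}\|X\|_{L^2}$ for $q\ge2$. If $g,g'$ are jointly normal, each $N(0,1)$, with correlation $\varrho$, then $\E(H_4(g)\mid g')=\varrho^4H_4(g')$ and $\E(H_4(g)H_4(g'))=24\varrho^4$. More generally, let $\mathbf g,\mathbf g'$ be jointly normal, each $N(0,I_3)$, with cross-covariance $\varrho I_3$. Suppose $f$ has Hermite rank at least $r$, that is, its Hermite expansion has no terms of total degree below $r$. Then $|\E(f(\mathbf g)f(\mathbf g'))|\le|\varrho|^r\,\E(f(\mathbf g)^2)$.

\medskip
\noindent\textbf{Fact 3} \citep{BG}. Let $X_1,\dots,X_N$ be i.i.d.\ with mean zero and variance $\sigma^2>0$, and let $\hat\sigma^2=\frac1N\sum_r(X_r-\bar X)^2$. With the ratio set to zero when $\hat\sigma=0$,
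\[
\sup_x\big|\P(\sqrt N\bar X/\hat\sigma\le x)-\Phi(x)\big|\le C\,\E|X_1|^3/(\sigma^3\sqrt N).
\]

\noindent\textbf{Fact 4} \citep{Tyler,KT}. If $m>k$ and any $k$ of the $m$ given vectors in $\R^k$ are linearly independent, then Tyler's equation \eqref{eq:tyler} has a positive definite solution, which is unique up to a scalar.

\medskip
\noindent\textbf{Fact 5} \citep[Theorems 3.4.6 and 4.6.1]{Ver}. Let $\ba_1,\dots,\ba_m$ be independent and uniform on the sphere of radius $\sqrt k$ in $\R^k$. For $t\ge0$, put $u=(\sqrt k+t)/\sqrt m$. With probability at least $1-2e^{-t^2}$, we have $\|\frac1m\sum_i\ba_i\ba_i^\top-I_k\|_{\op}\le C\max\{u,u^2\}$.

\medskip
\noindent\textbf{Fact 6.} Let $X\in\R^{m\times k}$ have i.i.d.\ entries with mean zero and variance one, and let $\bs\in\R^k$ be its first row.
\begin{enumerate}
\item[(a)] If the entries have a density bounded by $L$, then $\bw^\top\bs$ has a density bounded by $\sqrt2L$ for every unit vector $\bw$ \citep[Theorem 1.2]{RV}.
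\item[(b)] We have $\E\|X\|_{\op}\le C\big(\sqrt m+\sqrt k+(mk\,\E X_{11}^4)^{1/4}\big)$ \citep{Lat}.
\item[(c)] If $\E(X_{11}^{16})\le L$, then $\|\bs^\top B\bs-\tr(B)\|_{L^8}\le C_L\|B\|_2$ for every non-random $B$, where $C_L$ depends only on $L$ \citep[Lemma B.26]{BS}.
\end{enumerate}

\noindent\textbf{Fact 7} \citep[Lemma 25.14 and Example 6.7]{vdV}. Let $f_\vartheta$ have score $\psi$ at $f_0=\phi$. Then $\int\psi\phi=0$ and $\mathcal I=\int\psi^2\phi<\infty$. For i.i.d.\ standard normal $g_1,\dots,g_\ell$, as $\ell\to\infty$,
\[
\sum_{i=1}^\ell\log\frac{f_{t/\sqrt\ell}(g_i)}{\phi(g_i)}=\frac t{\sqrt\ell}\sum_{i=1}^\ell\psi(g_i)-\frac{t^2\mathcal I}2+\oP(1).
\]
Suppose that, under normality, a statistic and this log-likelihood ratio have a joint normal limit with covariance $\Delta$, and that the statistic has limit $N(0,1)$. Then the statistic has limit $N(\Delta,1)$ under the alternative.

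\medskip
\noindent\textbf{Fact 8} \citep[proofs of Propositions 1 and 2, with Propositions 5 and 6]{WL}. Let $\bx_i=\Sigma^{1/2}\bs_i$, where the $\bs_i$ are i.i.d.\ $N(0,I_p)$. If $p\asymp n$ and $\tr(\Sigma^2)=o(p^{-1/2}\tr(\Sigma)^2)$, then
\[
Z_n^{\WL}=\frac1{\sqrt{n/2}}\sum_{i=1}^{n/2}\eta_i+\oP(1),
\]
where $\eta_i=(24\|R\|_4^4)^{-1/2}\sum_jH_4(x_{ij}/\sqrt{\Sigma_{jj}})$.

\end{document}
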